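\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}
\newcommand{\DF}{\mathcal{DF}_{\delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\parskip 1ex

\title{Queue Size and Feedback Range in Adversarial Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the feedback about a failed transmission must reach in order to keep queues small.
The setting is the adversarial model with feedback of Chlebus, Cholvi and Kowalski, with injection rate $0<r<1$ and no limit on the duration of stalls.
Feedback has \emph{range}~$h$ if a stall restricts injections through the link where it occurs and through the next $h-1$ links of the stalled packet's path.
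For networks with $m$ links, parallel links allowed, and paths of at most $d\ge h$ links, we show that the optimal worst-case queue size is $\Theta(m^{d-h})$ when $d$ and the adversary's type are fixed.
The upper bound is attained by a deterministic centralized policy that knows the adversary's parameters.
Its hidden factor is polynomial in~$d$, and a distributed version loses one more factor of~$m$.
The lower bound holds for every on-line scheduling policy, against an adversary that sees which packets are attempted.
In particular, the two original formulations of the model are not equivalent: one allows queues of size $O(d^4)$ in all networks, and the other forces a queue of size $2^{d-1}$ in a network with $2d$ links.
\end{abstract}

\section{Introduction}

We study the memory needed for store-and-forward routing when transmissions may fail and the sources slow down in response.
Chlebus, Cholvi and Kowalski~\cite{CCK} introduced an adversarial model of this situation.
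Each link has a bucket of tokens, which the adversary spends to inject packets.
The adversary may also stall a packet that is about to cross a link.
This creates antitokens, which drain some of the buckets after a bounded delay.

Which buckets should be drained?
There are two answers in~\cite{CCK}.
In the formulation by leaky buckets, a stall is charged to every link that the packet has yet to cross.
In the formulation by an admissibility condition, it is charged only to the link where it happens.
The two are treated there as interchangeable, and both ensure that no link is offered more traffic than it can carry.
The first requires many more notifications, so it is natural to ask whether they buy anything.

To make the question quantitative, we let a stall be charged to $h$ consecutive links of the packet's path, beginning with the link where it happens.
We call $h$ the \emph{range} of feedback.
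If paths have at most $d$ links, then the two formulations correspond to $h=d$ and $h=1$.
We ask for the smallest queue size that a scheduling policy can guarantee, as a function of the range.
Stalls may last arbitrarily long, so packet delay cannot be bounded, and queue size is the appropriate measure.

A path splits into at most $\lceil d/h\rceil$ segments inside which feedback is complete.
One might therefore expect to pay once per segment, so that range $d/2$ would be nearly as good as range~$d$.
This turns out to be false: a factor of the order of the network's size is paid for every link by which the range falls short of~$d$.

\paragraph{Our contributions.}

Consider networks with $m$ links, parallel links allowed, and paths of at most $d$ links.
Let the adversary have injection rate $0<r<1$, burstiness~$b$, feedback delay~$\delta$, and range $h\le d$.

We give a deterministic centralized scheduling policy, depending on $r,b,\delta$ and~$h$, that keeps all queues of size
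\[
O\Bigl(\frac{h^4}{(1-r)^2}+\frac{h(b+\delta)}{1-r}\Bigr)\cdot m^{d-h}
\]
(Theorem~\ref{thm:upper}).
A distributed version, which also knows~$m$, loses at most one more factor of~$m$.
Both versions are greedy and universally stable.
For $h=d$ the bounds are polynomial in all parameters, however often and however long packets are stalled.
The policy uses failed attempts as signals: by choosing which packets to attempt, it chooses which buckets are drained.

We then show that, for $h<d$ and $m\ge d^3/r$, every on-line policy can be forced to have a queue of size $\lfloor rm/d^3\rfloor^{d-h}$ (Theorem~\ref{thm:lower}).
The network is acyclic, the rate may be any $0<r<1$, and the adversary needs only burstiness~$1$ and immediate feedback.
It does use long stalls, and it sees which packet a link attempts before deciding whether to stall it.

Hence the exponent $d-h$ is exact for every range (Corollary~\ref{cor:tight}).
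It also follows that the two formulations in~\cite{CCK} are exponentially far apart in queue size (Corollary~\ref{cor:separation}), so the equivalence stated in \cite[Proposition~1]{CCK} does not hold.
This does not contradict the stability theorems of that paper.

\paragraph{The related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
The latter paper shows that Farthest-To-Go (FTG), Nearest-From-Source (NFS) and Shortest-In-System (SIS) are universally stable, and that they may need exponentially large queues even without failures.
It also gives a randomized protocol with polynomial bounds.
Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} obtained polynomial bounds by a deterministic distributed protocol.
The analyses of these two protocols assume that transmissions never fail.

\`Alvarez et al.~\cite{ABDSF,ABS} studied stability under priorities and failures.
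They showed that FTG, NFS and SIS remain universally stable under priorities and restricted link failures, while Longest-In-System does not.
Chlebus et al.~\cite{CCK} transferred the positive results to their model, by a reduction that uses a bound on the fraction of stalled rounds.
Links of varying capacity were considered by Borodin et al.~\cite{BOR}, and by Koukopoulos et al.~\cite{KMS}, who bounded the performance of particular policies in acyclic networks.
We know of no earlier polynomial bound on queues that holds in all networks, at all rates below~$1$, and under unrestricted stalling.

For networks without failures, Patt-Shamir and Rosenbaum~\cite{PR} found a trade-off between buffer size and the distance at which a protocol can observe other queues in a tree.
Miller et al.~\cite{MPR} proved lower bounds on buffer size for all protocols, in terms of the injection rate.
Our trade-off concerns the reach of the feedback, and it persists when the policy observes the whole network.

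We use several known techniques.
Random starting times go back to Leighton, Maggs and Rao~\cite{LMR}.
Timetables that are computed phase by phase, and derandomized separately at each link, are used in~\cite{AFGZ}.
Lemma~\ref{lem:rounding} is the rounding argument of Beck and Fiala~\cite{BF}, which Karp et al.~\cite{KLRTVV} adapted to routing.
Lemma~\ref{lem:recursion} follows the stability proofs for FTG and NFS in~\cite{AAFLLK}, and chains of parallel links appear in the exponential lower bounds of that paper.

\section{The adversarial model with feedback of limited range}
\label{sec:model}

A network is a directed graph with $m\ge2$ links, where parallel links are allowed.
Each packet is injected together with a path of at most $d$ links, none of them repeated.
A packet waits in the queue of the next link of its path, and it is absorbed after crossing the last one.
Its \emph{position} is $i$ when it waits for the $i$th link of its path.

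\subsection{Buckets and antitokens}

An adversary has a \emph{type} $(r,b,\delta)$, where $0<r<1$ and $b,\delta$ are positive integers, and a \emph{range}~$h$, where $1\le h\le d$.
Each link $f$ has a bucket with a real value~$K_f$, which may be negative.
We say that $f$ \emph{holds a token} when $K_f\ge1$.
Initially the network is empty and $K_f=0$ for all~$f$.
Each round $t=1,2,\ldots$ consists of four steps.
\begin{enumerate}
\item[1)]
Every bucket is refilled by $K_f\leftarrow\min\{K_f+r,b\}$.

\item[2)]
The adversary injects packets one by one.
An injection requires every link $f$ of the packet's path to hold a token, and it decreases each such $K_f$ by~$1$.

\item[3)]
Every link with a nonempty queue \emph{attempts} one packet, selected by the scheduling policy.
The adversary sees these selections and \emph{stalls} any of the attempted packets.
The other attempted packets cross their links.
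A packet stalled on the $i$th link of its path stays where it is, and one \emph{antitoken} is created for each link of its path with index between $i$ and $i+h-1$.

\item[4)]
The adversary annihilates some antitokens.
Those created by one stall in round~$t$ are annihilated together, in one of the rounds $t,\ldots,t+\delta$.
Annihilating an antitoken for~$f$ decreases $K_f$ by~$r$.
\end{enumerate}

Scheduling policies are greedy by step~3.
They are also on-line, meaning that selections depend only on the execution so far.
A policy is \emph{distributed} if each link uses only the round number and the history of its own queue, including the paths and headers of the packets.
A policy is \emph{universally stable} if queues stay bounded in every network, against adversaries of every type and range.

By \emph{time}~$t$ we mean the end of round~$t$, and time~$0$ is the start of the execution.
Queue sizes are measured at these times.

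\begin{definition}
For a given type $(r,b,\delta)$, let $Q(m,d,h)$ be the least number $q$ with the following property.
In every network with at most $m$ links, some scheduling policy keeps every queue of size at most~$q$ against all adversaries of this type that have range~$h$ and use paths of at most $d$ links.
\end{definition}

\subsection{Comparison with the original adversaries}

For $h=d$, our adversary is the leaky-bucket adversary of \cite[Section~2]{CCK}.
The model $\DF$ of \cite[Section~3]{CCK} instead limits the injections through a link in terms of the stalls on that link alone.
Let $I_f(t)$ be the number of packets injected in round~$t$ with $f$ on their paths.
Let $w_f(t)=1$ if a packet is stalled on~$f$ in round~$t$, and $w_f(t)=0$ otherwise.
When notifications arrive immediately, which is allowed for every~$\delta$, the admissibility condition of $\DF$ states that
\begin{equation}
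\label{eq:admissible}
\sum_{t\in J} I_f(t)\le r\sum_{t\in J}\bigl(1-w_f(t)\bigr)+b
\end{equation}
for every link~$f$ and every interval~$J$ of rounds.

\begin{lemma}
\label{lem:admissible}
An execution with range~$1$ in which every antitoken is annihilated in the round of its creation is admissible in~$\DF$.
\end{lemma}

\begin{proof}
Let $t_1$ be the first round of~$J$, and let $t_2$ be the last round of $J$ with an injection through~$f$.
If there is no such round, then \eqref{eq:admissible} is trivial.
We have $K_f\le b$ after step~1 of round~$t_1$, and $K_f\ge0$ after step~2 of round~$t_2$.
So the number of injections through~$f$ in~$J$ is at most $b+r\sum_{t_1\le t<t_2}(1-w_f(t))$.
\end{proof}

The proof of \cite[Proposition~1]{CCK} matches the antitokens of a bucket with the stalls on its own link.
That correspondence is specific to range~$1$.

\section{Properties of the adversarial model}
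\label{sec:properties}

In this section, we collect facts that hold for every range.
Put $\beta=b+\delta$.
For times $t_0\le t$, let $I_f(t_0,t]$ be the number of packets injected through~$f$ in rounds $t_0+1,\ldots,t$.
Let $S_f(t_0,t]$ be the number of antitokens created for~$f$ in these rounds.

An antitoken restricts only the injections that follow it.
This is the reason for the intermediate time~$u$ in the next lemma.

\begin{lemma}
\label{lem:bucket}
For every link $f$ and all times $t_0\le t$, there is a time $u$ with $t_0\le u\le t$ and
\[
I_f(t_0,t]\le \beta+r\bigl(u-t_0-S_f(t_0,u]\bigr).
\]
\end{lemma}

\begin{proof}
If $I_f(t_0,t]=0$, take $u=t_0$.
Otherwise let $t'\le t$ be the last round with an injection through~$f$, and take $u=\max\{t_0,t'-1-\delta\}$.
We have $K_f\le b$ after step~1 of round $t_0+1$, and $K_f\ge0$ after step~2 of round~$t'$.
In between, the bucket is refilled $t'-1-t_0\le u-t_0+\delta$ times, and all the antitokens counted in $S_f(t_0,u]$ are annihilated.
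Hence $I_f(t_0,t]\le b+r(u-t_0+\delta)-rS_f(t_0,u]$.
\end{proof}

\begin{lemma}
\label{lem:busy}
Suppose that $f$ attempts a packet of position at most~$i$ in each of the rounds $t_0+2,\ldots,t$.
Let $R$ be the number of packets of position at most~$i$ that cross~$f$ in rounds $t_0+1,\ldots,t$.
Then $I_f(t_0,t]\le\beta+1+rR$.
\end{lemma}

\begin{proof}
Take $u$ from Lemma~\ref{lem:bucket}.
Each of the rounds $t_0+2,\ldots,u$ creates an antitoken for~$f$ or contributes to~$R$.
Therefore $u-t_0-S_f(t_0,u]\le R+1$.
\end{proof}

A packet in the network \emph{needs} a link if the link is on its path and has not been crossed by it yet.
For an execution, let $L_i$ be the supremum, over links~$f$ and times, of the number of packets that need~$f$ and have it among the first $i$ links of their paths.
Thus $L_0=0$, and no queue exceeds~$L_d$.

\begin{lemma}
\label{lem:recursion}
Suppose that whenever a queue has more than $y\ge0$ packets of position at most~$i$, its link attempts one of them.
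Then $L_i\le y+mL_{i-1}+\beta+1$.
\end{lemma}

\begin{proof}
Fix a link~$f$ and a time~$t$, and count the packets that need~$f$ and have it among their first $i$ links.
Let $t_0\le t$ be the last time when at most $y$ such packets are in the queue of~$f$.
The other packets counted at time~$t_0$ have position at most $i-1$, so there are at most $mL_{i-1}$ of them.
By Lemma~\ref{lem:busy}, the count grows between $t_0$ and~$t$ by at most $\beta+1+rR-R\le\beta+1$.
\end{proof}

\begin{lemma}
\label{lem:demand}
If $q$ packets need a link~$f$ at some moment, then the adversary can make the queue of~$f$ reach size~$q$.
\end{lemma}

\begin{proof}
The adversary stops injecting, stalls every attempt on~$f$, and stalls nothing else.
The policy is greedy, so all other queues eventually become empty.
\end{proof}

\section{A scheduling policy with small queues}
\label{sec:upper}

In this section, we prove the upper bound.
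The idea is easiest to see for $h=d$.
Suppose that, once in each phase, we try to move every packet along its whole path.
A packet heading for~$f$ then either reaches~$f$, or is stalled on the way and cancels one refill of the bucket of~$f$.
So the number of these packets stops growing once it equals the length of a phase.

This balance is not enough, because a timetable has overhead and can book somewhat fewer packets on~$f$ than there are rounds in a phase.
We create the missing slack by ending a small fraction of the journeys early.
As a result, more packets are booked to \emph{reach} each link than to \emph{cross} it.

\subsection{Specification of the policy}

We begin with the rounding lemma of~\cite{BF,KLRTVV}, in the form that we need.

\begin{lemma}
\label{lem:rounding}
Consider finitely many items, each with its own finite set of options and a probability distribution on them.
Consider a family of sets of options in which every option belongs to at most $D\ge1$ sets.
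Then one option can be chosen for each item so that, in every set of the family, the number of chosen options differs from the sum of the probabilities by at most~$2D$.
\end{lemma}

\begin{proof}
Give each option a value, initially its probability.
Suppose that $N>0$ values lie strictly between $0$ and~$1$, and call them fractional.
An item with a fractional value has at least two, so there are at most $N/2$ such items.
Fewer than $N/2$ sets contain more than $2D$ fractional values.
Hence some nonzero change of the fractional values preserves the sums over all these items and sets.
We move in this direction until one more value becomes $0$ or~$1$, and repeat until $N=0$.
The sum over a set stays unchanged until the set has at most $2D$ fractional values, and afterwards it changes by at most~$2D$.
\end{proof}

\paragraph{Parameters.}

Put $\eta=(1-r)/(2h)$ and $\pi_i=1-i\eta$ for $0\le i\le h$.
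For $1\le i\le h$ we have
\begin{equation}
\label{eq:weights}
\pi_i\ge\max\{r,\tfrac12\},\qquad \pi_{i-1}\ge(1+\eta)\pi_i,\qquad r(1+\eta)\le1 .
\end{equation}
Let $\Delta=4h$ in the centralized version and $\Delta=4hm$ in the distributed version.
Define
\begin{equation}
\label{eq:parameters}
F=\Bigl\lceil\frac{8\Delta}{\eta}\Bigr\rceil,\qquad
n=\Bigl\lceil\frac4\eta\Bigl(2h+1+\frac{2\beta+1}{F}\Bigr)\Bigr\rceil,\qquad
T=(n+h)F .
\end{equation}
An execution is divided into \emph{phases} of $T$ rounds, which start at times $0,T,2T,\ldots$\,.
A phase is divided into \emph{frames} of $F$ rounds, numbered $1,\ldots,n+h$.
A packet is \emph{fresh} while its position is at most~$h$.

\paragraph{Plans.}

At the start of a phase, each fresh packet receives a \emph{plan} $(s,z)$ with $1\le s\le n$ and $0\le z\le h$, valid for this phase only.
For each $i\le z$ such that the packet still needs the $i$th link of its path, the plan \emph{books} the packet on that link for frame $s+i-1$.

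Plans are chosen by Lemma~\ref{lem:rounding}, with fresh packets as items and their possible plans as options.
In the probability distribution, $s$ is uniform, $z$ is independent of~$s$, and $\Pr[z\ge i]=\pi_i$.
The family consists of the following sets, for every link~$f$:
\begin{itemize}
\item
For each frame~$v$, the set $A(f,v)$ consists of the plans that book their packets on~$f$ for frame~$v$.
\item
For each $s\le n$, the set $B(f,s)$ contains the plan $(s,z)$ of a packet if $f$ is the $i$th link of its path for some $i\le h$, its position is less than~$i$, and $z\ge i-1$.
\end{itemize}
Every option is in at most $2h$ sets.
The centralized version applies the lemma to all fresh packets at once.
In the distributed version, each link applies it to the fresh packets in its own queue and writes the plans in their headers.
In either version, the total rounding error in each set is at most~$\Delta$.

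\paragraph{Selections.}

A link $f$ with a nonempty queue uses the first applicable rule, breaking ties in a fixed way.
\begin{enumerate}
\item[(S1)]
If the queue has more than $2nF+b$ fresh packets, attempt a packet of the smallest position.
\item[(S2)]
If a packet in the queue is booked on~$f$ for the current frame and has not been attempted on~$f$ in this frame, attempt such a packet.
\item[(S3)]
Attempt a packet of the smallest position.
\end{enumerate}
We call this policy \emph{Tapered Booking}.
It is NFS with the exceptions made by~(S2).
A packet selected by~(S2) is fresh, so a link that has a fresh packet always attempts a fresh packet.
Rule~(S1) only serves to preserve stability when the policy is run with wrong parameters.

\subsection{Bounds on the queues}

Consider an execution against an adversary of type $(r,b,\delta)$ and range~$h$.
A packet that needs~$f$, and has it as the $i$th link of its path with $i\le h$, has \emph{weight} $\pi_i$ for~$f$.
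Other packets have weight zero for~$f$.
Let $V_f(t)$ be the total weight for~$f$ at time~$t$.
Let $X_f(t)$ be the part of it that comes from packets not yet in the queue of~$f$.

For a phase starting at time~$t_0$, the probabilities in $A(f,v)$ sum to at most $V_f(t_0)/n$.
By~\eqref{eq:weights}, those in $B(f,s)$ sum to at least $(1+\eta)X_f(t_0)/n$.
We will show that the following invariant holds at all times:
\begin{equation}
\label{eq:invariant}
V_f(t)\le n(F-\Delta)\quad\text{for every link } f .
\end{equation}

Two kinds of events count as a \emph{credit} for~$f$.
One is the creation of an antitoken for~$f$.
The other is the arrival in the queue of~$f$, from a preceding link, of a packet with positive weight for~$f$.
Let $C_f(t_0,u]$ be the number of credits for~$f$ in rounds $t_0+1,\ldots,u$.
The next lemma says that credits keep pace with the rounds when $X_f$ is at least
\[
Y=\frac{T+n\Delta}{1+\eta}\ .
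\]

\begin{lemma}
\label{lem:credits}
Let a phase start at time~$t_0$, let $t_0<u\le t_0+T$, and suppose that \eqref{eq:invariant} holds at all times before~$u$.
Put $E=(1+\eta)\max\{0,Y-X_f(t_0)\}$.
Then
\[
u-t_0-C_f(t_0,u]\le E+(h+1)F .
\]
If $u=t_0+T$, then the left-hand side is at most~$E$.
\end{lemma}

\begin{proof}
Positive weights are at least $1/2$, and at most $b$ packets are injected into a queue in one round.
So, by~\eqref{eq:invariant}, rule~(S1) is not used in rounds $t_0+1,\ldots,u$.
Also, at most $(F-\Delta)+\Delta=F$ packets are booked on any link for any frame of the phase.
It follows that, in a frame completed by time~$u$, a link attempts every packet that is booked on it for this frame and is in its queue when the frame starts.

Take $s\le n$ such that frame $s+h$ is completed by time~$u$, and a packet whose chosen plan is in $B(f,s)$.
Let $\ell_0$ be its position at time~$t_0$ and let $f$ be its $i$th link, so that $\ell_0<i\le h$.
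If the packet is stalled on one of its links $\ell_0,\ldots,i-1$ in rounds $t_0+1,\ldots,u$, then an antitoken for~$f$ is created, because $i-\ell_0\le h-1$.
Otherwise, by induction on $\ell=\ell_0,\ldots,i-1$, the packet has crossed its $\ell$th link by the end of frame $s+\ell-1$.
Indeed, when that frame starts, the packet has either crossed this link already or is in its queue and booked on it.
So in this case the packet arrives in the queue of~$f$.
In both cases it produces a credit for~$f$, and different packets produce different credits.

For each~$s$, the number of chosen plans in $B(f,s)$ is at least
\[
\frac{(1+\eta)X_f(t_0)}{n}-\Delta\ \ge\ \frac{T-E}{n}\ .
\]
The argument applies to $j=\max\{0,\lfloor(u-t_0)/F\rfloor-h\}\le n$ values of~$s$.
Therefore $C_f(t_0,u]\ge jT/n-E$.
Finally, $jT/n\ge jF\ge u-t_0-(h+1)F$, and $jT/n=T$ when $u=t_0+T$.
\end{proof}

\begin{lemma}
\label{lem:invariant}
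Invariant~\eqref{eq:invariant} holds at all times.
\end{lemma}

\begin{proof}
It holds at time~$0$.
Suppose that it holds at all times before~$t$, and fix a link~$f$.

We first bound $X_f(t')$ for an arbitrary time $t'\le t$.
Let $t_0\le t'$ be the last start of a phase with $X_f(t_0)\le Y$; time~$0$ is one such start.
An injection through~$f$ increases $X_f$ by at most~$1$, and nothing else increases it.
An arrival that counts as a credit decreases $X_f$ by at least~$r$.
With the time $u\in[t_0,t']$ given by Lemma~\ref{lem:bucket}, we obtain
\[
X_f(t')\le X_f(t_0)+\beta+r\bigl(u-t_0-C_f(t_0,u]\bigr).
\]
Split the rounds $t_0+1,\ldots,u$ into phases.
All of them except the first start with $X_f>Y$, and all except possibly the last are complete.
Summing the bounds of Lemma~\ref{lem:credits} gives
\[
u-t_0-C_f(t_0,u]\le(1+\eta)\bigl(Y-X_f(t_0)\bigr)+(h+1)F .
\]
Since $r(1+\eta)\le1$, it follows that $X_f(t')\le Y+(h+1)F+\beta$.

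Now let $t'\le t$ be the last time when the queue of~$f$ has no fresh packet, so that $V_f(t')=X_f(t')$.
The link attempts a fresh packet in each of the rounds $t'+2,\ldots,t$.
An injection through~$f$ increases $V_f$ by at most~$1$, and a fresh packet crossing~$f$ decreases it by at least~$r$.
By Lemma~\ref{lem:busy}, we have $V_f(t)\le V_f(t')+\beta+1$.
Together with $Y\le(1-\eta/2)nF+hF+n\Delta$, this yields
\[
V_f(t)\le nF-\frac{\eta nF}{2}+n\Delta+(2h+1)F+2\beta+1 .
\]
By~\eqref{eq:parameters}, the number $\eta nF/4$ is at least $2n\Delta$, and it is also at least $(2h+1)F+2\beta+1$.
Hence $V_f(t)\le nF-n\Delta$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Run Tapered Booking with parameters $r,b,\delta,h$ in a network with $m$ links.
Against an adversary of type $(r,b,\delta)$ and range~$h$ that uses paths of at most $d\ge h$ links, every queue has size
\[
O\Bigl(\frac{\mu h^4}{(1-r)^2}+\frac{h(b+\delta)}{1-r}\Bigr)\cdot m^{d-h},
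\]
where $\mu=1$ for the centralized version, $\mu=m$ for the distributed version, and the implied constant is absolute.
Moreover, both versions are universally stable for any choice of their parameters.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:invariant} gives $L_h\le2nF$.
For $i>h$, a link that has a packet of position at most~$i$ always attempts such a packet.
So Lemma~\ref{lem:recursion} applies with $y=0$, and
\[
L_d\le m^{d-h}L_h+(\beta+1)\,\frac{m^{d-h}-1}{m-1}\le(2nF+\beta+1)\,m^{d-h}.
\]
By~\eqref{eq:parameters}, we have $nF=O(h\Delta/\eta^2+\beta/\eta)$, which gives the stated bound.

Now let the adversary have any type and range.
Because of rule~(S1), the assumption of Lemma~\ref{lem:recursion} holds for every~$i$, with $y$ equal to the threshold in that rule.
Applying the lemma with the adversary's own value of~$\beta$ shows that every $L_i$ is finite.
\end{proof}

\section{Lower bounds for all scheduling policies}
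\label{sec:lower}

In this section, we show that the factor $m^{d-h}$ is necessary.
The type $(r,b,\delta)$ is arbitrary, and every antitoken is annihilated in the round of its creation.
The adversary reacts only to selections that have already been made, so the bounds also hold for every outcome of a randomized policy.

We use the following fact repeatedly.
If from some round on a link gets no antitokens and no injection uses it, then from some later round on it holds a token.

A \emph{chain} is a sequence of nodes in which each node is joined to the next one by a bundle of parallel links.
The $i$th bundle is \emph{level}~$i$ of the chain.

\subsection{Feedback of range one}

\begin{lemma}
\label{lem:one}
In a chain with $d$ levels of $a$ links each, an adversary of range~$1$ can force a queue of size $a^{d-1}$ under every scheduling policy.
\end{lemma}

\begin{proof}
The adversary declares each link open or closed, and it stalls exactly the attempts on closed links.
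Open links get no antitokens.
Initially all links are open.

Let $\sigma$ be a path through levels $i,\ldots,d$, and suppose that $\sigma$ and all levels below~$i$ are open.
We claim that the adversary can reach a state in which $a^{i-1}$ packets need all links of~$\sigma$, the first link of $\sigma$ is closed, and every other link has its original status.

For $i=1$, the adversary waits until all links of~$\sigma$ hold tokens.
Then it injects a packet along~$\sigma$ and closes the first link.
For $i>1$, it applies the claim to the path $e\sigma$ for each link $e$ of level $i-1$ in turn.
This traps $a^{i-2}$ packets behind each of these $a$ links.
Then it closes the first link of~$\sigma$ and reopens level $i-1$.

The lemma follows from the case $i=d$ and Lemma~\ref{lem:demand}.
\end{proof}

\subsection{Feedback of longer range}

Let $2\le h<d$.
The argument above no longer works, since stalling the trapped packets drains the buckets of~$\sigma$.
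The adversary therefore offers the policy a choice.
At each closed link it injects new packets, called blockers, whose antitokens do no harm.
If the policy attempts the blockers, then the trapped packets stay trapped and generate no feedback.
If it attempts the trapped packets, then they are let through, and the tokens earned pay for more blockers.
Once the blockers are numerous, they become the trapped packets in the next part of the network.

\paragraph{A network.}

Let $a$ be a positive integer, and put
\[
g=d-h,\qquad c=\lceil 1/r\rceil,\qquad k=(c+1)a .
\]
Take disjoint chains $H_0,\ldots,H_g$.
The chain $H_0$ has one level of $a$ links, and each of the others has $g$ levels of $k$ links.
For each link $e$ of $H_j$ with $j<g$, add a path of $h-1$ new links, with new inner nodes, from the head of~$e$ to the first node of~$H_{j+1}$.
This path is the \emph{connector} of~$e$.

The network is acyclic.
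Since $k\le3a/r$ and $g^2h\le4d^3/27$, the number of its links is
\begin{equation}
\label{eq:size}
ah+(g-1)gkh+gk\ \le\ g^2kh\ \le\ ad^3/r .
\end{equation}
The links \emph{below} level~$i$ of~$H_j$ are the links of $H_0,\ldots,H_{j-1}$ and of levels $1,\ldots,i-1$ of~$H_j$.

\paragraph{An adversary.}

Each link of a chain is \emph{open} or \emph{closed}.
Initially all are open, and those of $H_g$ are never closed.
For each $j<g$, the adversary keeps a \emph{target} $\theta_j$, which is a path through all levels of~$H_{j+1}$.

When a link $e$ of $H_j$ is closed, it is assigned a finite set of packets, called its \emph{pile}.
These packets need~$e$, and their paths end in~$H_j$.
A \emph{blocker} of~$e$ is a packet injected during the current closure of~$e$ along the path formed by $e$, its connector, and~$\theta_j$.
This path has $1+(h-1)+g=d$ links.
When $e$ is reopened, its pile and its blockers lose these roles.
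The adversary will maintain two conditions:
\begin{enumerate}
\item[(C1)]
While $H_j$ has a closed link, the target $\theta_j$ does not change and its links are open.
\item[(C2)]
While $e$ is closed, the links that follow $e$ on the paths of the packets in its pile are open.
\end{enumerate}

A \emph{request} is an attempt, on a closed link, of a packet from the pile of that link.
The adversary injects and stalls packets only as required by the following rules.
\begin{enumerate}
\item[(A1)]
In the round when $e$ is closed, one blocker of~$e$ is injected.
\item[(A2)]
Every attempt of a blocker of~$e$ on the link~$e$ is stalled.
\item[(A3)]
If there are requests in a round, let $j$ be the largest index with a request in~$H_j$.
If all links of $\theta_j$ hold tokens, then one request in~$H_j$ is \emph{granted}, and that packet crosses its link.
All requests that are not granted are stalled.
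\item[(A4)]
After every $c$th request granted on~$e$ during its current closure, one more blocker of~$e$ is injected in the next round.
\end{enumerate}

A round is \emph{calm} if no injection is due by~(A4) and, after step~1, all open links and all links of their connectors hold tokens.
The adversary closes links, reopens links, and changes targets only in step~2 of calm rounds.
It closes at most one link in a round.

A stalled blocker of~$e$ creates antitokens only for~$e$ and its connector, because the range is~$h$.
By~(C2), a stalled request on~$e$ creates antitokens only for~$e$ and for open links of the same chain.
We record three consequences:
\begin{itemize}
\item
A closed link $e$ and its connector get antitokens only from stalls on~$e$.
\item
The connector of an open link gets no antitokens.
\item
An open link of $H_j$ gets antitokens only from requests in~$H_j$.
\end{itemize}

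\begin{lemma}
\label{lem:legal}
As long as (C1) and (C2) hold, all injections required by the rules are legal.
If the adversary keeps the closed links and the targets unchanged, then a calm round eventually occurs.
\end{lemma}

\begin{proof}
An injection by~(A1) takes place in a calm round, so it is legal by~(C1).

Consider an injection by~(A4) that follows a grant on a link $e$ of $H_j$ in round~$t$.
Round $t+1$ is not calm, so this is its only injection.
The links of~$\theta_j$ held tokens at the grant.
They got no antitokens in round~$t$, since there was no request in~$H_{j+1}$, so they still hold tokens.

Let $f$ be $e$ or a link of its connector.
We had $K_f\ge0$ just after the previous blocker of~$e$ was injected, and by~(C1) no injection has used~$f$ since then.
In each round $f$ gets at most one antitoken, which is compensated by the next refill.
It gets none in the $c$ rounds with grants on~$e$.
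Hence $K_f\ge\min\{b,cr\}\ge1$ after step~1 of round $t+1$, and the injection is legal.

Next, suppose that the closed links and the targets stay unchanged forever.
The piles are finite, so from some round on there are no grants and no injections.
Suppose that there are infinitely many requests, and let $j$ be the largest index with infinitely many requests in~$H_j$.
Eventually there are no requests in the later chains, so the links of $\theta_j$ get no antitokens and come to hold tokens.
The next round with a request in~$H_j$ then has a grant, which is a contradiction.
So the requests cease.
After that, the open links and their connectors get no antitokens, and a calm round follows.
\end{proof}

\begin{lemma}
\label{lem:gather}
Under every scheduling policy, an adversary of range~$h$ can make $a^g$ packets need the same link of this network.
\end{lemma}

\begin{proof}
The adversary follows the strategy below and stops when the goal is reached.
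Suppose that this never happens.

\noindent
\textsf{Claim:}
Let $1\le j\le g$ and $1\le i\le g$, and let $\sigma$ be a path through levels $i,\ldots,g$ of~$H_j$.
Suppose that $\sigma$ and all links below level~$i$ of~$H_j$ are open.
If $i\ge2$, suppose also that $j<g$ and that $\theta_j$ is open.
Then the adversary can reach the beginning of a calm round with one of the following outcomes:
\begin{enumerate}
\item[(P)]
At least $a^{i+j-1}$ packets have paths ending with~$\sigma$ and need all links of~$\sigma$.
\item[(B)]
We have $i\ge2$, and the closed links of~$H_j$ have at least $a^{j+1}$ blockers in total.
\end{enumerate}
To do so, it closes and reopens only links below level~$i$ of~$H_j$, and it changes only the targets $\theta_0,\ldots,\theta_{j-1}$.

We prove the claim by induction on $(j,i)$ in lexicographic order.
The adversary waits for calm rounds as needed, using Lemma~\ref{lem:legal}.

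\noindent
\textsf{The case of $j=1$ and $i=1$:}
Set $\theta_0=\sigma$, and close the $a$ links of~$H_0$ one by one, with empty piles.
Their blockers give~(P).

\noindent
\textsf{The case of $j\ge2$ and $i=1$:}
Set $\theta_{j-1}=\sigma$, and apply the claim to any link of level~$g$ of~$H_{j-1}$.
Outcome~(P) would give $a^{g+j-2}\ge a^g$ packets that need this link, which we have excluded.
So the closed links of $H_{j-1}$ have at least $a^j$ blockers.
These packets have not moved and their paths end with~$\sigma$, so they give~(P).

\noindent
\textsf{The case of $i\ge2$:}
Consider the links $e$ of level $i-1$ of~$H_j$ in turn, and apply the claim to~$e\sigma$.
If the outcome is~(B), then we are done.
Otherwise, in the calm round reached, close~$e$ with the packets given by~(P) as its pile.
In the same round, reopen all links below level $i-1$ of~$H_j$.
This restores the assumptions of the claim for the next link.

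After all $k$ links are closed, wait for a calm round, and suppose that (B) does not hold.
The $k$ piles are disjoint, and each has at least $a^{i+j-2}$ packets.
By (A1) and~(A4), a closed link with $G$ grants has $1+\lfloor G/c\rfloor>G/c$ blockers.
So fewer than $c\,a^{j+1}$ packets of these piles have crossed level $i-1$.
The number of the remaining ones is at least
\[
k\,a^{i+j-2}-c\,a^{j+1}=(c+1)\,a^{i+j-1}-c\,a^{j+1}\ge a^{i+j-1},
\]
because $i\ge2$.
This gives~(P).

It remains to check that (C1) and (C2) are maintained.
A target $\theta_j$ is changed only when all of $H_j$ is open.
When a link $e$ of $H_j$ is closed, both $\theta_j$ and the links that follow $e$ on the paths of its pile are open.
Closing $e$ could violate the conditions for another closed link only if that link were below the level of~$e$, and all such links are reopened at that moment.
This proves the claim.

Now apply the claim with $j=g$ and $i=1$ at the start of the execution.
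It gives $a^g$ packets that need the same link, which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $(r,b,\delta)$ be any type, and let $1\le h<d$ and $m\ge d^3/r$.
There is an acyclic network with at most $m$ links in which, under every scheduling policy, an adversary of this type and of range~$h$ can force a queue of size at least $\lfloor rm/d^3\rfloor^{d-h}$, using paths of at most $d$ links.
\end{theorem}

\begin{proof}
Take $a=\lfloor rm/d^3\rfloor$.
For $h=1$, use Lemma~\ref{lem:one}, whose network has $ad\le m$ links.
For $h\ge2$, use Lemmas~\ref{lem:gather} and~\ref{lem:demand}; the network has at most $m$ links by~\eqref{eq:size}.
\end{proof}

\begin{corollary}
\label{cor:tight}
Fix a type $(r,b,\delta)$.
For fixed $1\le h\le d$, we have $Q(m,d,h)=\Theta(m^{d-h})$ as $m\to\infty$.
If the range is a function $h(d)\le d$, then $Q(m,d,h(d))$ is bounded by a polynomial in $m$ and~$d$ if and only if $d-h(d)$ is bounded.
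\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}.
The lower bound is Theorem~\ref{thm:lower} for $h<d$, and it is trivial for $h=d$.
By the first statement, a polynomial bound must have degree at least $d-h(d)$ in~$m$, for every~$d$.
\end{proof}

\begin{corollary}
\label{cor:separation}
Fix a type $(r,b,\delta)$, let paths have at most $d$ links, and allow stalls of any duration.
Against the leaky-bucket adversary of \cite[Section~2]{CCK}, Tapered Booking with these parameters and $h=d$ keeps queues of size $O(d^4)$ in every network, or $O(md^4)$ in its distributed version.
In the model $\DF$ of \cite[Section~3]{CCK}, every scheduling policy can be forced to have a queue of size $2^{d-1}$ in a network with $2d$ links.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:upper} with $h=d$.
The second follows from Lemma~\ref{lem:one} with $a=2$ and Lemma~\ref{lem:admissible}.
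\end{proof}

\section{Conclusion}

We asked which links should be charged for a stalled packet.
Charging only the link where the stall occurs is enough for stability, but it allows exponentially large queues under every policy.
Charging the whole remaining path makes polynomial queues possible, even when stalls are unrestricted.
In between, for fixed path length and adversarial type, each link missing from the range multiplies the optimal queue size by~$\Theta(m)$.

Three questions remain open.
We do not know whether the additional factor of~$m$ is necessary for distributed policies.
We have not determined the best dependence on $d$ and $1-r$ for feedback of full range.
Finally, for $h\ge2$ our adversary decides about a stall after seeing the attempted packet.
The exponent might be smaller for a scheduler that knows in advance the rounds in which each link fails.

\end{document}
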